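# The Memory Cost of a Thompson Sample: Tight Bounds for Streaming Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling (TS) acts on a draw from the posterior. Recent stochastic approximation (SA) variants replace this draw by a running estimate plus Gaussian noise, so that past observations can be discarded. We determine how much memory a true posterior draw requires. For Bayesian linear regression with $n$ standard Gaussian feature vectors in dimension $d$, and any fixed number $p$ of passes over the data, we prove that
$$\widetilde\Theta\big(d+d^2(d/n)^p\big)$$
bits are necessary and sufficient to sample the posterior in total variation. In one pass, a single SA chain with decision noise is accurate once $n\gg d^2\log d$, and no algorithm of comparable memory is accurate substantially earlier. Below this threshold, sampling from a deterministic summary of the data takes $\widetilde\Theta(d^2)$ bits, whereas our randomized sampler takes $\widetilde O(d^3/n)$. The sampler uses sketches whose error is isotropic Gaussian noise, and it makes this error part of the posterior variance. The lower bound holds for all algorithms, even if they know the true parameter.

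## 1 Introduction

Thompson Sampling (Thompson, 1933) explores by choosing the best action for a parameter drawn from the posterior. Langevin implementations produce this draw from a stored history (Mazumdar et al., 2020; Xu et al., 2022). In Gaussian linear models the history can be replaced by a $d\times d$ matrix. Both options cost far more memory than one parameter vector.

Wang et al. (2025) proposed TS-SA, which keeps one continuing chain per arm, uses each reward once, and adds Gaussian noise before acting. They prove near-optimal regret for multi-armed bandits and suggest contextual bandits as a next step. Their analysis shows that the decision samples concentrate around the true parameter. It does not compare them with the posterior. This leaves a basic question open: *can an algorithm that discards its data still draw from the posterior, and how much must it remember to do so?*

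We answer this question for linear regression with isotropic Gaussian features, the basic contextual model. For one pass and $d\ll n\ll d^2$, three closely related tasks have three different costs.

| Task | Bits of memory |
|---|---|
| Estimate the parameter at the rate $\sqrt{d/n}$ | $\widetilde\Theta(d)$ |
| Draw one posterior sample | $\widetilde\Theta(d^3/n)$ |
| Draw one posterior sample from a deterministic summary | $\widetilde\Theta(d^2)$ |

**Our contributions** are the following.

- **Algorithm design.** We construct a $p$-pass posterior sampler with $\widetilde O(d+d^2(d/n)^p)$ bits. Its main tool is a streaming sketch of a matrix $T$ that later answers one query $v$ with a draw from $\mathcal N(Tv,\sigma^2I)$.
- **Matching lower bound.** No algorithm improves on this memory by more than logarithmic factors. For the scaled posterior with inverse temperature $\tau$, the optimal memory is $\widetilde\Theta(d+\tau d^2(d/n)^p)$ throughout $1\le\tau\le(n/d)^p$.
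- **Consequences for TS.** We identify $n\approx d^2$ as the sample size at which a single chain becomes a posterior sampler. We also show that an agent needs $\widetilde\Omega(d^3/n)$ bits to reproduce even one decision of TS in a linear contextual bandit.

## 2 Related Work

**Approximate Posterior Sampling.** Sampling error can change the behavior of TS substantially (Phan et al., 2019). Lee et al. (2019) sample a sequence of log-concave posteriors with few gradient evaluations, while retaining access to all past data. Geppert et al. (2017) compress Bayesian regression to $\mathrm{poly}(d)$ rows. Fang et al. (2018) obtain asymptotically valid inference from perturbed stochastic gradient recursions, and Lee et al. (2026) prove a Bernstein–von Mises theorem for a one-pass procedure. We know of no earlier matching memory bounds for drawing a sample from this posterior.

**Memory Lower Bounds.** Dagan et al. (2019) prove a quadratic one-pass bound for regression with $d$ equations. Sharan et al. (2019) and OpenAI (2026) give memory–sample tradeoffs for nearly noiseless and noiseless Gaussian regression, and Pensia et al. (2026) give them for non-Gaussian component analysis. In our setting estimation is easy with linear memory, so the difficulty is specific to the posterior. For distributed quadratic optimization, Arjevani and Shamir (2015) prove multi-round bounds for a structured class of algorithms and a one-round bound for general ones.

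Our lower bound uses the principle that a short message determines the action of a random matrix only near a low-dimensional subspace. This principle appears in Marsden et al. (2022) and in the marked subspace game of Menart et al. (2026). Our induction over rounds follows the pattern of pointer chasing (Nisan and Wigderson, 1993).

**Compression with Prescribed Error.** Making compression error follow a chosen law is known as channel simulation (Li and El Gamal, 2018). Hegazy et al. (2024) apply it to federated Langevin dynamics. Our sketch must achieve this for a matrix that is never held in memory and a query that is not yet known. We also borrow linear combinations of unitaries (Childs and Wiebe, 2012), polynomial Gaussian samplers (Chow and Saad, 2014), and the idea of reducing injected noise to offset gradient noise (Vollmer et al., 2016).

## 3 Preliminaries

**Model.** The data $D=(x_i,y_i)_{i\le n}$ satisfy $y_i=x_i^\top\theta^*+\xi_i$, where $\|\theta^*\|\le2$ and all $x_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,1)$ are independent. The prior is $\mathcal N(0,I/d)$. Set
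$$N=n+d,\qquad \epsilon=\sqrt{d/N},\qquad W_i=x_ix_i^\top-I,\qquad E=\frac1N\sum_iW_i,\qquad b=\frac1N\sum_ix_iy_i .$$
The posterior has precision $\Lambda=N(I+E)$ and mean $\hat\theta=(I+E)^{-1}b$. As in Wang et al. (2025), the scaled posterior has density proportional to the $\tau$-th power of the posterior density:
$$\mu_D[\tau]=\mathcal N\big(\hat\theta,\;s^2(I+E)^{-1}\big),\qquad s=(\tau N)^{-1/2}.$$
Standard TS uses $\tau=1$.

**Streaming Samplers.** A $p$-pass, $S$-bit algorithm reads the observations in order, $p$ times. Its next state in $\{0,1\}^S$ is any measurable function of its current state, the current observation, the time, and a random string $\omega$ independent of $D$. Its output is a measurable function of the final state and $\omega$. Let $Q_D$ be the law of the output given $D$. The *error* of a sampler is
$$\mathbb E\,\mathrm{TV}(Q_D,\mu_D[\tau]).$$
Let $\mathsf M_p(n,d,\tau)$ be the least $S$ for which some sampler has error at most $1/10$ at every $\|\theta^*\|\le2$.

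**Standing Conditions.** Constants $c,C$ are absolute, and $c_p,C_p$ depend only on $p$. Unless stated otherwise, we assume
$$d\ge d_0(p),\qquad n\ge C_0(p+1)d,\qquad 1\le\tau\le(n/d)^p,$$
where $d_0(p)$ and the absolute integer constant $C_0$ are sufficiently large. The memory cost is governed by
$$\Gamma=\tau d\,(d/n)^p\le d .$$

## 4 Stochastic Approximation with White-Noise Sketches

### 4.1 Algorithm Design

**Design Intuition.** We start from the recursion
$$\theta_0=0,\qquad \theta_i=\theta_{i-1}+\frac{1}{i+d}\,x_i(y_i-x_i^\top\theta_{i-1}).\tag{1}$$
This is the TS-SA update for our likelihood, with effective step $1/(i+d)$ and no proposal noise. It ends at distance about $\epsilon^2$ from $\hat\theta$. Each further pass gains a factor $\epsilon$. After $p$ passes the remaining bias is about $s\sqrt\Gamma$, which is too large when $\Gamma\gg1$.

Removing the bias requires products of $E$ with vectors that become known only after the data are gone. We use noisy products, since a posterior sample contains noise anyway. A *white-noise sketch* of a matrix $T$ is built during the passes. It later answers one query $v$ with a draw from $\mathcal N(Tv,\sigma^2I)$, up to negligible total variation error.

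For an orthogonal matrix $U$, such a sketch is simple. We store $UG$ for a Gaussian matrix $G$ with $k$ columns. Given $v$, we choose $w$ so that $Gw$ equals $v$ plus isotropic Gaussian noise. Then $(UG)w$ equals $Uv$ plus isotropic Gaussian noise. To handle powers of $E$, we express them as short linear combinations of unitary matrices that can be applied while the data stream past.

Split the observations into the nonempty epochs $I_l=\{i\le n:2^ld<i+d\le2^{l+1}d\}$, $l\ge0$, and write
$$E_l=\frac1N\sum_{i\in I_l}W_i,\qquad H=-2E .$$

> **Algorithm 1: Posterior sampling with white-noise sketches**
>
> *Input:* parameters $J,k,\sigma,(f_j)$ from Appendix A.
>
> 1. Draw $Z\sim\mathcal N(0,I)$.
> 2. In pass 1, run (1) and record its value $a_l$ at the start of each epoch. Accumulate $b$ and $\vartheta_1=b-\sum_lE_la_l$.
> 3. In pass $j=2,\dots,p$, compute $\vartheta_j=b-E\vartheta_{j-1}$.
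> 4. During the same passes, compute $HZ,\dots,H^{p-1}Z$ and build an independent sketch for each query in Step 6.
> 5. Set $v_l=a_l-\vartheta_1$ if $p=1$, and $v_l=\vartheta_{p-1}-\vartheta_p$ if $p\ge2$.
> 6. For each epoch $l$ and each $0\le j<J$, query a sketch of $H^{\,j\bmod p}E_l$ at
> $$u_{j,l}=2^{-j}v_l-2sf_{j+p}H^{p-1}Z .$$
> Pass the answer through $\lfloor j/p\rfloor$ successive sketches of $H^p$, and call the result $Y_{j,l}$.
> 7. Output $\vartheta_p+s\sum_{j=0}^{p-1}f_jH^jZ+\sum_{j,l}Y_{j,l}$.

**Algorithm Interpretation.** The definitions give
$$(I+E)(\hat\theta-\vartheta_p)=b-\vartheta_p-E\vartheta_p=\sum_lE_lv_l .\tag{2}$$
Since $(I+E)^{-1}=\sum_j2^{-j}H^j$, the terms involving $v_l$ remove the bias. The terms involving $Z$ supply the part of the posterior covariance that the sketch noise does not supply.

### 4.2 Comparison with TS-SA

**Memory Cost.** The chain (1) stores one vector. Algorithm 1 stores $\widetilde O(1+\Gamma)$ vectors and updates each in $O(d)$ arithmetic operations per observation.

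**Role of Randomness.** TS-SA draws its decision noise after processing the data. In Algorithm 1, part of the decision noise comes from the random choice of what was stored. Theorem 5.3 shows that randomized storage is necessary for the optimal bound.

## 5 Theoretical Analysis

### 5.1 Accuracy of the Samplers

The proofs for this subsection are in Appendix B.

**Proposition 5.1 (A single chain).** *The sampler $\theta_n+sZ$, with $Z\sim\mathcal N(0,I)$, has error at most $Cd\sqrt{\tau\log(n/d)/n}+e^{-10d}$.*

**Theorem 5.2 (Upper bound).** *For every $\delta\in[1/n,1]$, Algorithm 1 can be implemented with $p$ passes and*
$$S\le d\,(1+\Gamma/\delta)(\log n)^{C_p}$$
*bits, with error at most $\delta+e^{-cd}$ at every $\|\theta^*\|\le2$.*

### 5.2 Optimal Memory

The remaining proofs are in Appendix C.

**Theorem 5.3 (Lower bound).** *Fix any $\|\theta^*\|\le2$. Every $p$-pass sampler with $d\le S\le c_pd\,\Gamma/\log(n/d)$ has error at least*
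$$1-\exp(-c_p\Gamma).$$
*If its state does not depend on $\omega$, the same conclusion holds for all $d\le S\le c_pd^2/\log(n/d)$.*

Together these bounds give our main result.

**Theorem 5.4 (Memory cost of a posterior sample).**
$$c_p\left(d+\frac{\tau d^2(d/n)^p}{\log(n/d)}\right)\le\mathsf M_p(n,d,\tau)\le\big(d+\tau d^2(d/n)^p\big)(\log n)^{C_p}.$$

**Remark 5.5.** For $\tau=1$, nearly linear memory suffices exactly when $n\gtrsim d^{1+1/p}$, up to logarithms. The threshold in Proposition 5.1 is therefore essentially optimal among all one-pass algorithms with $\widetilde O(d)$ bits. When $n\le c_pd^{1+1/p}$, Lemma C.3 shows that computing $\hat\theta$ within Euclidean distance $n^{-1/2}$ takes $\widetilde\Omega(d^2)$ bits. Algorithm 1 thus samples a Gaussian whose mean it cannot locate to that accuracy.

**Remark 5.6.** The average of $K$ independent posterior draws has law $\mu_D[K]$. By Theorem 5.4, producing $n/d$ jointly accurate independent draws after one pass requires $\widetilde\Omega(d^2)$ bits.

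The lower bound also applies when the number of passes grows.

**Corollary 5.7 (Number of passes).** *Let $\gamma\in(0,1)$ and $\tau=1$. In place of the standing conditions, assume that $n\ge2C_0d$ and that $d$ is large in terms of $\gamma$. A sampler with at most $d^{2-\gamma}$ bits and error at most $1/10$ needs at least $c\gamma\log d/\log(n/d)$ passes.*

### 5.3 Reproducing Thompson Sampling

Consider a linear contextual bandit in which action $a$ has reward $a^\top\theta^*$ plus standard Gaussian noise. In round $i\le n$ the available actions are $x_i$ and $-x_i$. In round $n+1$ the action set is the unit sphere.

**Corollary 5.8.** *Suppose an agent keeps $S$ bits between rounds, where $d\le S\le cd^3/(n\log(n/d))$. Compare the law of its action in round $n+1$, given the history, with the law prescribed by TS for that history. Their expected total variation distance is at least $1-15n^2\exp(-cd^2/n)$.*

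Conversely, Algorithm 1 reproduces this decision with vanishing error using $\widetilde O(d+d^3/n)$ bits.

## 6 Conclusion and Outlook

For isotropic Gaussian regression, the memory needed for a posterior sample is $\widetilde\Theta(d+d^2(d/n)^p)$. In one pass, a continuing SA chain is optimal once $n$ exceeds roughly $d^2$. Before that point, randomized sketches give a polynomial saving over every deterministic summary.

These results concern fidelity to the posterior. They are not regret lower bounds, since low regret does not require accurate sampling. The lower bound covers sequential passes and does not cover private random access to a stored history. The upper bound uses the known feature covariance and the quadratic log-likelihood. Finding the optimal memory for unknown covariance and for non-conjugate models remains open.

## Appendix A. Notations

**Good Event.** Matrix norms are operator norms unless marked otherwise. Let
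$$\mathcal G=\{\|E\|\le13\epsilon,\ \|\hat\theta-\theta^*\|\le13\epsilon\}.$$
Lemma D.2 gives $\mathbb P(\mathcal G^c)\le e^{-10d}$. We take $C_0\ge10^4$, so that $\epsilon\le1/100$. On $\mathcal G$,
$$\|H\|\le\tfrac12,\qquad \tfrac N2I\preceq\Lambda\preceq2NI,\qquad\|\hat\theta\|\le3 .$$
For each epoch put $\epsilon_l=2^{l/2}d/N$. Then $1/n\le\epsilon_l\le\epsilon$ and $\sum_l\epsilon_l^2\le2\epsilon^2$.

**Parameter Choices.** Let $A=A(p)$ be a large constant, and set
$$J=\lceil A\log n\rceil,\qquad\sigma^2=\frac{s^2}{4J^3},\qquad k=\big\lceil J^{C_p'}(1+\Gamma/\delta)\big\rceil,$$
where $C_p'$ is sufficiently large. There are at most $J$ epochs. Define
$$\Psi(z)=\frac1{4J^3}\sum_l\sum_{j=0}^{J-1}\sum_{q=0}^{\lfloor j/p\rfloor}z^{2pq},\qquad f(z)=\sqrt{\frac1{1-z/2}-\Psi(z)}=\sum_{j\ge0}f_jz^j .$$
On $|z|\le1$ we have $|\Psi|\le1/4$, while $(1-z/2)^{-1}$ has real part at least $2/3$ and modulus at most $2$. The principal square root is therefore analytic near the closed unit disc, with $|f|\le3/2$ on it. Its coefficients are real, and $|f_j|\le3/2$ by Cauchy's estimate.

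We write $\mathcal L$ for a factor at most $J^{C_p}$ that may change from line to line. A quantity is *negligible* if it is at most $n^{C_p-cA}$, with $c$ and $C_p$ independent of $A$. We choose $A$ first and $d_0(p)$ afterwards. Thus $\mathcal L$, $k$ and $1/\sigma$ are at most $n^{C_p}$, and multiplying by them preserves negligibility.

## Appendix B. Proof for Accuracy of the Samplers

**Proof Structure.** We first bound the vectors $v_l$. We then construct the sketches, compute the law of the output, and account for rounding.

**Lemma B.1 (Residual of the SA chain).**
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat\theta-\theta_n\|^2\big]\le C\epsilon^4\log(n/d),\qquad \mathbb E\Big[\mathbf 1_{\mathcal G}\sum_l\epsilon_l^2\|v_l\|^2\Big]\le C_p\epsilon^{2p+2}\log n .$$

*Proof.* Let each $t_j$ be a function of the first $j-1$ observations, and define
$$\bar\theta_i=\frac1{i+d}\sum_{j\le i}(x_jy_j-W_jt_j).$$
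The choice $t_j=\theta_{j-1}$ gives $\bar\theta_i=\theta_i$. The choice $t_j=a_l$ for $j\in I_l$ gives $\bar\theta_n=\vartheta_1$. In both cases
$$(i+d)(\bar\theta_i-\theta^*)=-d\theta^*+\sum_{j\le i}\big(x_j\xi_j+W_j(\theta^*-t_j)\big).$$
The summands are martingale differences, and $\mathbb E\|W_jv\|^2=(d+1)\|v\|^2$ for fixed $v$. Hence
$$(i+d)^2\,\mathbb E\|\bar\theta_i-\theta^*\|^2\le4d(i+d)+(d+1)\sum_{j\le i}\mathbb E\|t_j-\theta^*\|^2.\tag{3}$$
For $d\ge20$, the inequality $\log x\le x/e$ gives
$$(d+1)\sum_{j=0}^{i-1}\frac1{j+d}\le(d+1)\Big(\frac1d+\frac{i+d}{ed}\Big)\le\frac{i+d}2 .$$
Induction in (3) now yields $\mathbb E\|\theta_i-\theta^*\|^2\le8d/(i+d)$.

Both choices of $t_j$ therefore satisfy $\mathbb E\|t_j-\theta^*\|^2\le16d/(j+d)$. These bounds sum to at most $16d\log(N/d)$, so (3) gives $\mathbb E\|\bar\theta_n-\theta^*\|^2\le C\epsilon^2$. Moreover,
$$(I+E)(\hat\theta-\bar\theta_n)=\frac1N\sum_jW_j(t_j-\theta^*)-E(\bar\theta_n-\theta^*).$$
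The first term has second moment at most $C\epsilon^4\log(n/d)$. On $\mathcal G$, the second contributes at most $C\epsilon^4$. This proves the first claim, and also the same bound with $\vartheta_1$ in place of $\theta_n$.

If $p=1$, then $\epsilon_l^2\,\mathbb E\|v_l\|^2\le C\epsilon_l^2(2^{-l}+\epsilon^2)\le C\epsilon^4$ for each of the $O(\log n)$ epochs. If $p\ge2$, use $\hat\theta-\vartheta_j=-E(\hat\theta-\vartheta_{j-1})$. On $\mathcal G$ this gives $\|v_l\|\le2(13\epsilon)^{p-2}\|\hat\theta-\vartheta_1\|$, and the claim follows from $\sum_l\epsilon_l^2\le2\epsilon^2$. ∎

*Proof of Proposition 5.1.* On $\mathcal G$, Lemma D.1(c) bounds the total variation distance by $C(\|\hat\theta-\theta_n\|/s+\epsilon\sqrt d)$. Take expectations and apply Lemma B.1. ∎

For $z\in\mathbb C$ define
$$U_l(z)=\prod_{i\in I_l}\exp\Big(\frac{\mathrm i\,z\,W_i}{8\cdot2^{l/2}d}\Big),$$
with later observations on the left. For real $z$ this matrix is unitary. Each factor is a scalar times a rank-one perturbation of $I$. Hence $U_l(z)$ can be applied to a stored vector in one pass, with $O(d)$ operations per observation.

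**Lemma B.2 (Unitary expansion).** *With probability at least $1-1/(3n)$, the following statements hold.*

*(a) Every epoch satisfies $\|E_l\|\le64J^2\epsilon_l$.*

*(b) Each matrix $T=H^jE_l$ with $0\le j<p$, and also $T=H^p$, is within negligible distance of a sum $\sum_h\beta_hV_h$ with at most $\mathcal L$ terms. Each $V_h$ is a phase times a product of at most $p$ matrices $U_{l'}(z)$ with real $z$. The phases, indices, nodes and weights $\beta_h\ge0$ do not depend on the data. Moreover, $\sum_h\beta_h\le\beta(T)$, where*
$$\beta(H^jE_l)=(64J^3)^p\epsilon_l,\qquad\beta(H^p)=(64J^3)^p\epsilon^p .$$

*Proof.* Let $|z|=1$. A factor $F$ of $U_l(z)$ satisfies $F^*F=e^{tW_i}$ for a real $t$ with $|t|\le(4\cdot2^{l/2}d)^{-1}$. By rotation invariance,
$$\mathbb E\,e^{tW_i}=e^{-t}\Big(1+\frac{(1-2t)^{-d/2}-1}{d}\Big)I\preceq e^{-t}(1+t+Cdt^2)I\preceq e^{Cdt^2}I .$$
The factors are independent and $|I_l|\,dt^2\le1$. Hence $\mathbb E\|U_l(z)\|_F^2\le Cd$.

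Write $U_l(z)=\sum_jP_{l,j}z^j$. Parseval's identity gives $\mathbb E\sum_j\|P_{l,j}\|_F^2\le Cd$. By Markov's inequality, all $\|P_{l,j}\|$ are at most $n^2$, except with probability $CJd/n^4\le1/(3n)$.

Differentiating the Lagrange interpolation formula shows that every polynomial $g$ of degree at most $2J$ satisfies
$$g'(0)=\sum_{0<|h|\le J}\alpha_h\,g\Big(\frac h{2J}\Big),\qquad\alpha_h=\frac{2J(-1)^{h+1}(J!)^2}{h\,(J-h)!\,(J+h)!}.$$
Here $\sum_h|\alpha_h|\le4J^2$. Apply this formula to the degree-$2J$ Taylor polynomial of $U_l$, whose remainder on $[-1/2,1/2]$ is at most $n^24^{-J}$. Since $E_l=-8\mathrm i\,\epsilon_lU_l'(0)$,
$$\Big\|E_l+8\mathrm i\,\epsilon_l\sum_h\alpha_hU_l\Big(\frac h{2J}\Big)\Big\|\le32J^2\epsilon_l\,n^24^{-J}.$$
This expansion has total weight at most $32J^2\epsilon_l$, which proves (a). Summing over epochs gives an expansion of $H$ with weight at most $64J^3\epsilon$. Multiplying at most $p$ expansions proves (b). ∎

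**Lemma B.3 (Gaussian probes).** *Let $G$ be a standard Gaussian matrix with $k\ge2$ columns. Let $v$ be a fixed vector with $\|v\|\le\sigma_0\sqrt k/4$. From $G$, $v$ and fresh randomness, one can choose $w\in\mathbb R^k$ with $\|w\|=\sigma_0$ such that the law of $Gw$ is within total variation distance $Ce^{-ck}$ of $\mathcal N(v,\sigma_0^2I)$.*

*Proof.* Write $v=\|v\|\mathbf e$ for a unit vector $\mathbf e$, and let $P=I-\mathbf e\mathbf e^\top$. Put $g=G^\top\mathbf e$ and draw $\zeta\sim\mathcal N(0,1)$. Choose $w$, as a function of $(g,\zeta)$, so that
$$\|w\|=\sigma_0,\qquad g^\top w=\|v\|+\sigma_0\zeta .$$
This is possible whenever $|\zeta|\le\sqrt k/4$ and $\|g\|\ge\sqrt k/2$. By Lemma D.1, these conditions fail with probability at most $Ce^{-ck}$. In that case take a fixed $w$ of norm $\sigma_0$.

The matrix $PG$ is independent of $(g,\zeta)$. Hence $PGw\sim\mathcal N(0,\sigma_0^2P)$ independently of $(g,\zeta)$. The vector $v+\sigma_0\zeta\mathbf e+PGw$ therefore has exactly the required law, and it equals $Gw$ outside the failure event. ∎

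**Lemma B.4 (White-noise sketch).** *Fix data for which Lemma B.2 holds, and let $T$ be one of its matrices. There is a randomized $p$-pass sketch of $\mathcal Ldk$ real numbers with the following property. For each fixed $v\in\mathbb R^d$ satisfying*
$$\beta(T)\,\|v\|\le\sigma\sqrt k/8,\tag{4}$$
*the law of its answer is within negligible total variation distance of $\mathcal N(Tv,\sigma^2I)$.*

*Proof.* Identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that each $V_h$ is orthogonal. Draw independent standard Gaussian matrices $G_h\in\mathbb R^{2d\times k}$. Compute and store $V_hG_h$, applying one factor of $V_h$ in each pass.

Given $v$, use Lemma B.3 with $\sigma_0=\sigma/(2\beta(T))$ to choose each $w_h$ independently. Form
$$\mathrm{Re}\sum_h\beta_h(V_hG_h)w_h .$$
Up to total variation error $\mathcal Le^{-ck}$, this vector is Gaussian with mean $\mathrm{Re}\sum_h\beta_hV_hv$ and covariance $\sigma_0^2\sum_h\beta_h^2\,I$. The scalar variance is known and is at most $\sigma^2/4$. Add independent Gaussian noise to raise it to $\sigma^2$, and return the result. Its mean differs negligibly from $Tv$, so Lemma D.1(c) completes the proof. ∎

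*Proof of Theorem 5.2.* Fix data satisfying $\mathcal G$, the conclusions of Lemma B.2, and
$$\max_l\epsilon_l\|v_l\|\le\mathcal L\epsilon^{p+1}/\sqrt\delta,\qquad\|x_i\|^2\le2(i+d),\qquad|y_i|\le n\quad(i\le n).\tag{5}$$
By Lemma B.1, Markov's inequality and Gaussian tail bounds, the excluded data have probability at most $\delta/3+1/(3n)+e^{-cd}$. It remains to show that the error on the retained data is negligible.

*Ideal sketches.* Suppose that every query returns $Tv$ plus fresh $\mathcal N(0,\sigma^2I)$ noise. Given $Z$, the $Y_{j,l}$ are then independent, with
$$Y_{j,l}\sim\mathcal N\Big(H^jE_lu_{j,l},\ \sigma^2\sum_{q=0}^{\lfloor j/p\rfloor}H^{2pq}\Big).$$
By (2) and $H=-2\sum_lE_l$,
$$\sum_lH^jE_lu_{j,l}=(H/2)^j(I-H/2)(\hat\theta-\vartheta_p)+sf_{j+p}H^{j+p}Z .$$
Sum over $j$ and average over $Z$. The output is Gaussian, with mean and covariance
$$\hat\theta-(H/2)^J(\hat\theta-\vartheta_p),\qquad s^2\Big[\Big(\sum_{j<J+p}f_jH^j\Big)^2+\Psi(H)\Big].$$
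By (2), (5) and Lemma B.2(a), we have $\|\hat\theta-\vartheta_p\|\le\mathcal L/\sqrt\delta$. The error in the mean is therefore negligible. Also,
$$f(H)^2+\Psi(H)=(I+E)^{-1},$$
and truncating $f(H)$ changes it by at most $3\cdot2^{-J}$. By Lemma D.1(c), the ideal output is within negligible distance of $\mu_D[\tau]$.

*Sizes of the queries.* There are at most $J^3$ queries. Except with negligible probability, $Z$ and all standardized ideal noise vectors have norm at most $\sqrt d+\sqrt J$. Since $\sigma\sqrt d\le s\sqrt d\le\epsilon$ and $\|H\|\le26\epsilon$, condition (5) then gives
$$\epsilon_l\|u_{j,l}\|\le\mathcal L\epsilon^{p+1}/\sqrt\delta .$$
By Lemma B.2(a) and $\|H\|\le1/2$, every subsequent query to $H^p$ has norm at most
$$\|E_l\|\,\|u_{j,l}\|+2\sigma(\sqrt d+\sqrt J)\le\mathcal L\epsilon/\sqrt\delta .$$
Both kinds of query thus satisfy
$$\frac{\beta(T)\|v\|}{\sigma}\le\frac{\mathcal L\epsilon^{p+1}}{s\sqrt\delta}\le\mathcal L\sqrt{\Gamma/\delta}.$$
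These factors $\mathcal L$ do not depend on $k$. Hence (4) holds for a sufficiently large $C_p'$.

*Actual sketches.* Each sketch is used once. Its randomness is therefore independent of $Z$ and of all earlier answers. By Lemma B.4, we can couple the actual and ideal executions one query at a time. They agree except with negligible probability.

*Finite precision.* Round each stored number to a multiple of $n^{-A}$ after every update. Under (5), the updates (1) are nonexpansive. The sketch updates are isometries. All other stored vectors arise from at most $p+1$ successive affine maps with coefficients bounded by $n^C$. Thus, except with negligible probability over $Z$ and the probes, all stored numbers have size at most $n^{C_p}$ and accumulated error at most $n^{C_p-A}$. Each fits in $O_p(\log n)$ bits.

An error in $V_hG_h$ moves the answer negligibly, before independent noise of variance at least $3\sigma^2/4$ is added. So Lemma B.4 still holds, and it applies equally to the rounded queries. Errors in $\vartheta_p$, $v_l$ and $H^jZ$ move the conditional mean of the ideal output, given $Z$, negligibly. Its conditional covariance is at least $\sigma^2I$, so the change in total variation is negligible too.

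Choose $A$ so that all negligible errors sum to at most $1/(3n)$. The algorithm stores $\mathcal Ldk$ numbers, which gives the stated memory bound. ∎

Free access to $\omega$ is not needed for this upper bound. The passes use only rounded copies of $Z$ and the probes. These copies can be stored, and their discarded digits can be redrawn from the conditional law at the end.

## Appendix C. Lower Bound Analysis

**Proof Structure.** We split the data into blocks. Suppose an observer who sees the memory states and all but one block can locate $\hat\theta$. We show that an observer missing a different block can also locate it, with accuracy worse by a factor of order $1/\epsilon$. Repeating this exchange moves the observer back to the start of the computation. Averaging independent runs then transfers the bound from the mean to samples.

Lemmas C.1–C.4 use only the following conditions. Split $\{1,\dots,n\}$ into $m\ge2$ consecutive blocks, each of size at least $\ell=\lfloor n/m\rfloor$. Assume $d\ge C_0$ and $\ell\ge C_0d$, and put
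$$\kappa=e^{53}N/\sqrt{\ell d}.$$
For a block $B$, write $X_B,y_B$ for its data, $\Sigma_B=X_B^\top X_B$, and $D_{-B}$ for the remaining data. For every $z\in\mathbb R^d$,
$$\Lambda(\hat\theta-z)=X_B^\top y_B-\Sigma_Bz+w,\tag{6}$$
where $w$ depends only on $z$ and $D_{-B}$.

For a random variable $Y$, define the guessing probability
$$\mathsf g_\rho(Y)=\sup_z\mathbb P\big(\mathcal G,\ \|\hat\theta-z(Y)\|<\rho\big),$$
with the supremum over measurable functions $z$. In this appendix, $k$ denotes an integer with $1\le k\le d/4$, unrelated to the sketch size.

**Lemma C.1 (Small balls for a Gram matrix).** *Let $v_1,\dots,v_k$ and $w_1,\dots,w_k$ be fixed vectors. Suppose each $v_j$ is at distance at least $\eta$ from the span of its predecessors. If $u\le e^{-48}\eta\sqrt{\ell d}/4$, then*
$$\mathbb P\big(\|\Sigma_Bv_j-w_j\|\le u\text{ for all }j\big)\le e^{-24kd}.$$

*Proof.* After a rotation, $v_j$ is supported on the first $j$ coordinates, and its $j$-th coordinate has modulus at least $\eta$. Choose an even $q\in[d/2,3d/4]$. Let $X'$ consist of the last $q$ columns of $X_B$, which are independent of the first $k$ columns.

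Let $\chi_j$ be the distance of column $j$ from the span of the earlier columns. The $\chi_j^2$ are independent chi-squared variables with $\nu_j=|B|-j+1$ degrees of freedom. The vector $X_Bv_j$ is at distance at least $\eta\chi_j$ from the span of $X_Bv_1,\dots,X_Bv_{j-1}$.

The last $q$ coordinates of $\Sigma_Bv_j$ form the vector $X'^\top X_Bv_j$. Condition on the first $k$ columns and on the preceding vectors of this form. The current vector is then Gaussian with covariance at least $\eta^2\chi_j^2I_q$. Also,
$$\mathbb E\chi_j^{-q}=\prod_{h=1}^{q/2}(\nu_j-2h)^{-1}\le(\ell/2)^{-q/2}.$$
Applying Lemma D.1(b) successively bounds the probability by
$$\prod_{j=1}^k\mathbb E\Big(\frac{\sqrt e\,u}{\eta\chi_j\sqrt q}\Big)^q\le\Big(\frac{4u}{\eta\sqrt{\ell d}}\Big)^{kq}\le e^{-24kd}.\qquad∎$$

**Lemma C.2 (Exchanging the missing block).** *Let $B\ne B'$ be blocks, and let $\Pi$ be a function of $D$ with at most $2^{kd}$ values. Suppose that, whenever the data outside $B\cup B'$ are fixed, each level set of $\Pi$ is a product set in the data of $B$ and $B'$. Then, for every $\rho>0$,*
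$$\mathsf g_\rho(\Pi,D_{-B})\le M\,\mathsf g_{\kappa\rho}(\Pi,D_{-B'})+e^{-10d},\qquad M=(1+6/\rho)^k .$$

*Proof.* Put $\eta=\kappa\rho/4\ge\rho$. Fix an estimator $z(\Pi,D_{-B})$ and the data outside $B\cup B'$. Let $U$ and $V$ be the data of $B$ and $B'$, which are independent. On a level set $R=R_1\times R_2$, the estimator is a function $z(V)$.

For $U\in R_1$, let $\nu_U$ be the law of $V$ restricted, without normalization, to
$$\{V\in R_2:\ \mathcal G\text{ holds and }\|\hat\theta-z(V)\|<\rho\}.$$
Let $a_R(U)$ be its total mass, and put
$$h_R(U)=\sup_{z'\in\mathbb Q^d}\mathbb P_V\big(V\in R_2,\ \mathcal G,\ \|\hat\theta-z'\|<4\eta\big).$$

We first claim that every affine subspace $F$ of dimension at most $k$ satisfies
$$\nu_U\big(\mathrm{dist}(z(V),F)<\eta\big)\le Mh_R(U).\tag{7}$$
On this event, $\hat\theta$ is within $2\eta$ of its projection onto $F$. That projection is within distance $3$ of the projection of the origin. This ball in $F$ has an $\eta$-net of size at most $(1+6/\eta)^k\le M$. Moving the net points to nearby rational points and taking a union bound proves (7).

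Call $(V_0,\dots,V_k)$ *spread* if each $z(V_j)$, $j\ge1$, is at distance at least $\eta$ from the affine span of its predecessors. Choosing the entries successively and using (7) gives
$$\nu_U^{\otimes(k+1)}(\text{spread})\ge\big(a_R(U)-Mh_R(U)\big)_+^{k+1}.$$

Now fix a spread tuple in $R_2^{k+1}$. If the estimator succeeds on every pair $(U,V_j)$, subtracting instances of (6) gives
$$\big\|\Sigma_B\big(z(V_j)-z(V_0)\big)-(w_j-w_0)\big\|\le4N\rho,\qquad 1\le j\le k.$$
The vectors $z(V_j)$ and $w_j$ do not depend on $U$. By Lemma C.1 and the choice of $\kappa$, this event has probability at most $e^{-24kd}$ over $U$. Fubini's theorem gives
$$\mathbb E_U\big[\mathbf 1_{R_1}(a_R-Mh_R)_+^{k+1}\big]\le\mathbb P(R_2)^{k+1}e^{-24kd}.$$
By Hölder's inequality,
$$\mathbb E_U\big[\mathbf 1_{R_1}(a_R-Mh_R)_+\big]\le\mathbb P(R)^{k/(k+1)}e^{-12d}.$$
A second application gives $\sum_R\mathbb P(R)^{k/(k+1)}\le2^{kd/(k+1)}\le e^d$.

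Sum over $R$ and average over the outside data. The terms $a_R$ give the success probability of $z$. The terms $h_R$ give at most $\mathsf g_{4\eta}(\Pi,D_{-B'})$, because a nearly maximizing rational point can be chosen measurably from $(\Pi,D_{-B'})$. ∎

**Lemma C.3 (Locating the posterior mean).** *Let $r\ge1$ be an integer with $(r+1)(m-1)\ge pm$, and suppose*
$$d\le S'\le\frac{d^2}{6pmr^2\log\kappa}.\tag{8}$$
*The output $z$ of any $p$-pass, $S'$-bit algorithm satisfies*
$$\mathbb P\big(\mathcal G,\ \|z-\hat\theta\|<\kappa^{-r-1}\big)\le e^{-8d}.$$

*Proof.* Condition on $\omega$. Call the processing of one block in one pass a *turn*. Let $B_t$ be the block of turn $t$, extended periodically to all integers $t$. Let $\Pi_t$ list the states after turns $1,\dots,t$; it is empty for $t\le0$. Put
$$\mathcal K_t=(\Pi_t,D_{-B_t}).$$
The next $m-1$ turns do not read $B_t$, so $\mathcal K_t$ determines $\Pi_{t+m-1}$. In particular, $\mathcal K_{pm-m+1}$ determines the output.

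Take $k=\lfloor d/(3r^2\log\kappa)\rfloor$. By (8), we have $1\le k\le d/4$ and $pmS'\le kd$. Specifying $\Pi_t$ imposes one condition for each turn, and each condition involves a single block. Thus Lemma C.2 applies with $B=B_t$ and $B'=B_{t-m+1}$. Since $\mathcal K_{t-m+1}$ determines $(\Pi_t,D_{-B'})$,
$$\mathsf g_\rho(\mathcal K_t)\le(1+6/\rho)^k\,\mathsf g_{\kappa\rho}(\mathcal K_{t-m+1})+e^{-10d}.$$

Apply this inequality $r$ times, starting from $t=pm-m+1$ and $\rho=\kappa^{-r-1}$. The final index is nonpositive. Each multiplier is at most $\kappa^{3rk}$, so their product is at most $e^d$. For some block $B$, the desired probability is therefore at most
$$e^d\big(\mathsf g_{1/\kappa}(D_{-B})+re^{-10d}\big).$$

Given $D_{-B}$ and $X_B$, the vector (6) with $z=z(D_{-B})$ is Gaussian with covariance $\Sigma_B$. By Lemma D.1(a), $\Sigma_B\succeq\ell I/4$ except with probability $e^{-10d}$. A successful guess makes the norm of (6) at most $2N/\kappa$. Lemma D.1(b) gives
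$$\mathsf g_{1/\kappa}(D_{-B})\le e^{-10d}+(4\sqrt e\,e^{-53})^d\le2e^{-10d}.$$
Finally, (8) implies $r\le d$, so $e^d(r+2)e^{-10d}\le e^{-8d}$. ∎

**Lemma C.4 (From samples to the mean).** *Let $m,r$ be as in Lemma C.3, and put*
$$K=\big\lceil50d\,\kappa^{2r+2}/(\tau N)\big\rceil .$$
*Suppose $K$ independent runs of a $p$-pass sampler can be executed together in $S'$ bits, where $S'$ satisfies (8). Then the sampler has error at least $1-e^{-d/K}$.*

*Proof.* Let $o_D=1-\mathrm{TV}(Q_D,\mu_D[\tau])$. This is the mass of the largest measure dominated by both laws. The $K$-fold product of that measure has mass $o_D^K$ and is dominated by both product laws.

On $\mathcal G$, the average of $K$ independent draws from $\mu_D[\tau]$ has mean $\hat\theta$ and covariance at most $2I/(\tau NK)$. By Lemma D.1(a), it is at distance less than $\kappa^{-r-1}$ from $\hat\theta$, except with probability $e^{-8d}$. The average of the $K$ actual outputs therefore has this accuracy with conditional probability at least $o_D^K-e^{-8d}$.

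Applying Lemma C.3 to this average gives
$$\mathbb E\,o_D^K\le2e^{-8d}+e^{-10d}\le e^{-d}.$$
Jensen's inequality yields $\mathbb E\,o_D\le e^{-d/K}$. ∎

*Proof of Theorem 5.3.* Take $m=p+1$ and $r=p$. Then $\kappa^2\le C_pn/d$. Since $\tau\le(n/d)^p$,
$$K\le C_p(n/d)^p/\tau=C_pd/\Gamma .$$
For sufficiently small $c_p$, the value $S'=KS$ satisfies (8), and Lemma C.4 proves the first claim. If the state does not depend on $\omega$, all runs share one state. We may then take $S'=S$, which proves the second claim. ∎

*Proof of Theorem 5.4.* The upper bound is Theorem 5.2 with $\delta=1/20$.

For the lower bound, consider a sampler with error at most $1/10$, and draw $\theta^*$ uniformly from the ball of radius $2$. On $\mathcal G$, a draw from $\mu_D[\tau]$ is within $1/2$ of $\theta^*$ except with probability $e^{-8d}$. The sampler therefore achieves this accuracy with probability at least $1/2$. Given $\omega$, it has at most $2^S$ possible outputs, so the same probability is at most $2^S4^{-d}$. Hence $S\ge d$.

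Let $c_p$ be the constant of Theorem 5.3. If $c_p\Gamma\ge1$, that theorem forces $S>c_pd\,\Gamma/\log(n/d)$. If $c_p\Gamma<1$, this inequality already follows from $S\ge d$. ∎

*Proof of Corollary 5.7.* We may assume $S\ge d$. Take $m=2$ and $r=2p-1$, so that $\log\kappa\le C\log(n/d)$. Suppose $p<c\gamma\log d/\log(n/d)$ for a sufficiently small $c$. Then $K\le\kappa^{4p}\le d^{\gamma/2}$ and $p\log\kappa\le\log d$. For large $d$, the value $KS\le d^{2-\gamma/2}$ satisfies (8). Lemma C.4 now gives error greater than $1/10$. ∎

*Proof of Corollary 5.8.* By symmetry of the noise, we may realize the reward of $\pm x_i$ as $\pm y_i$. The agent is then a one-pass algorithm on $D$, and the posterior given its history is $\mu_D[1]$. TS plays the direction of a posterior draw; call the law of this direction $\nu_D$. By convexity of total variation, it suffices to compare $\nu_D$ with the agent's action law $P_D$ given $D$ alone.

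Multiply the agent's action by an independent uniform radius in $[0,4]$. This defines an $S$-bit sampler.

On $\mathcal G$, Lemma D.1 shows that the norm of a posterior draw lies in $[1/n,4]$, except with probability $2e^{-d}$. Given its direction $a$, its radius has density
$$h(\varrho\mid a)\propto\varrho^{d-1}\exp\big(-\tfrac12(\varrho a-\hat\theta)^\top\Lambda(\varrho a-\hat\theta)\big).$$
On $[1/n,4]$, the derivative of $\log h$ has modulus at most $dn+14N\le n^2$. Integrating over an adjacent subinterval of length $n^{-2}$ shows that $h\le3n^2$ there. Consequently, the measure
$$\frac1{12n^2}\,(P_D\wedge\nu_D)(da)\,\mathbf 1_{[1/n,4]}(\varrho)\,h(\varrho\mid a)\,d\varrho$$
is dominated both by the sampler's law and by the posterior. Its mass is at least
$$\frac{1-\mathrm{TV}(P_D,\nu_D)-2e^{-d}}{12n^2}.$$
Theorem 5.3 with $p=\tau=1$ gives
$$1-\mathbb E\,\mathrm{TV}(P_D,\nu_D)\le12n^2e^{-cd^2/n}+3e^{-d}\le15n^2e^{-cd^2/n}.\qquad∎$$

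## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Standard Gaussian bounds).**

*(a) If $Z\sim\mathcal N(0,I_q)$, then $\mathbb P(\|Z\|\ge\sqrt q+t)\le e^{-t^2/2}$. For $\ell\ge d$, all singular values of an $\ell\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt\ell$, except with probability $2e^{-t^2/2}$.*

*(b) If $Y$ is Gaussian in $\mathbb R^q$ with any mean and covariance at least $\sigma^2I$, then $\mathbb P(\|Y\|\le u)\le\big(\sqrt e\,u/(\sigma\sqrt q)\big)^q$.*

*(c) If $\Sigma\succeq\sigma^2I$, then*
$$\mathrm{TV}\big(\mathcal N(a,\Sigma),\mathcal N(a',\Sigma')\big)\le\|a-a'\|/\sigma+2\|\Sigma-\Sigma'\|_F/\sigma^2 .$$

Part (a) follows from Gaussian concentration and Theorem II.13 of Davidson and Szarek (2001). For (b), multiply the density bound $(2\pi\sigma^2)^{-q/2}$ by the volume bound $(2\pi e/q)^{q/2}u^q$. Part (c) follows from Theorem 1.1 of Devroye et al. (2018), together with Pinsker's inequality for the shift in mean.

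**Lemma D.2 (The good event).** *If $\epsilon\le1/100$, then $\mathbb P(\mathcal G^c)\le e^{-10d}$.*

*Proof.* Let $X$ be the design matrix. Apply Lemma D.1(a) with $t=5\sqrt d$ to $X$ and to the projection of $\xi$ onto its column space. Except with probability $3e^{-12.5d}\le e^{-10d}$,
$$\|E\|\le\frac{12\sqrt{nd}+36d}{N}\le13\epsilon,\qquad\|X^\top\xi\|\le6\sqrt d\,(\sqrt n+6\sqrt d)\le7\sqrt{Nd}.$$
Since $\hat\theta-\theta^*=\Lambda^{-1}(X^\top\xi-d\theta^*)$, its norm is at most $(7\epsilon+2\epsilon^2)/(1-13\epsilon)\le13\epsilon$. ∎

## References

- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Childs, A. and Wiebe, N. (2012). Hamiltonian simulation using linear combinations of unitary operations. *Quantum Information and Computation*.
- Chow, E. and Saad, Y. (2014). Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. *SIAM J. Sci. Comput.*
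- Dagan, Y., Kur, G. and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
- Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *JMLR*.
- Geppert, L., Ickstadt, K., Munteanu, A., Quedenfeld, J. and Sohler, C. (2017). Random projections for Bayesian regression. *Statistics and Computing*.
- Hegazy, M., Leluc, R., Li, C. T. and Dieuleveut, A. (2024). Compression with exact error distribution for federated learning. *AISTATS*.
- Lee, H., Mangoubi, O. and Vishnoi, N. (2019). Online sampling from log-concave distributions. *NeurIPS*.
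- Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442.
- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory*.
- Marsden, A., Sharan, V., Sidford, A. and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.
- Mazumdar, E., Pacchiano, A., Ma, Y., Jordan, M. and Bartlett, P. (2020). On approximate Thompson sampling with Langevin algorithms. *ICML*.
- Menart, M., Nikolov, A. and Shamir, O. (2026). Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827.
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
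- Pensia, A., Gupta, D., Verchand, K. A., Sharan, V. and Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
- Phan, M., Abbasi-Yadkori, Y. and Domke, J. (2019). Thompson sampling and approximate inference. *NeurIPS*.
- Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*.
- Vollmer, S., Zygalakis, K. and Teh, Y. W. (2016). Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR*.
- Wang, W., Zheng, H., Lin, G., Deng, W. and Xu, P. (2025). Rethinking Langevin Thompson Sampling from a stochastic approximation perspective. arXiv:2510.05023.
- Xu, P., Zheng, H., Mazumdar, E., Azizzadenesheli, K. and Anandkumar, A. (2022). Langevin Monte Carlo for contextual bandits. *ICML*.
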